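# A short proof of a quartic rate of asymptotic regularity for compositions of projections in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of Kohlenbach's theorem that a composition of finitely many projections onto nonempty closed convex subsets of a Hilbert space has a uniform polynomial rate of asymptotic regularity, whether or not the sets intersect. The proof consists of completing a square, applying Banach's contraction principle and summing a telescoping series. It lowers the order of the rate from $\varepsilon^{-8}$ to $\varepsilon^{-4}$. The same rate holds for firmly nonexpansive mappings each of which has a fixed point, and for two or more such mappings the exponent 4 is optimal. If the mappings have only approximate fixed points, we obtain a rate in terms of norm bounds on those points.

**Keywords:** Inconsistent feasibility, cyclic projections, asymptotic regularity, firmly nonexpansive mappings.

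**Mathematics Subject Classification (2020):** 47H09, 47J26, 90C25

## 1 Introduction

Let $C_1,\ldots,C_N$ be nonempty closed convex subsets of a real Hilbert space $H$, and let $T=P_{C_N}\circ\ldots\circ P_{C_1}$ be the composition of the metric projections onto them. Although $T$ need not have a fixed point, Bauschke [1] proved that

$$\|T^{n+1}x-T^nx\|\to0\quad\text{for every }x\in H,$$

which settled a conjecture from [2]. The result was extended in [4] to firmly nonexpansive mappings with approximate fixed points.

By a logical analysis of these proofs, Kohlenbach [11] found an explicit rate of convergence. For projections it depends only on the error $\varepsilon$, on $N$, on a bound $b\ge\|x\|$ and on a bound $K\ge\|(c_1,\ldots,c_N)\|$ for freely chosen points $c_i\in C_i$. It is polynomial in $1/\varepsilon,N,b,K$, of degree 8 in $1/\varepsilon$. Here we prove this theorem directly, in the stronger form

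$$\forall\varepsilon>0\ \forall n\ge\frac{4N}{\varepsilon^2}\Big(b+\frac{K^2}{\varepsilon}\Big)^2\quad\big(\|T^{n+1}x-T^nx\|<\varepsilon\big).$$

The hard part of the earlier proofs is to find approximate fixed points of $T$. In [1, 4, 11] the problem is lifted to $H^N$, where it concerns the range of a sum of two maximal monotone operators. This calls for the maximality of the sum, Minty's theorem and the Brezis–Haraux theorem [7] or its proof. Asymptotic regularity then comes from the theory of strongly nonexpansive mappings [9].

The simplest earlier route known to us is that of Bauschke and Moursi [6], made quantitative by Sipoș [14]. It covers all averaged mappings and replaces the product space by reflected resolvents and an induction on $N$. It still needs the three tools from monotone operator theory just named, and [14] obtains its rate from Kohlenbach's estimate for strongly nonexpansive mappings.

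Our proof uses none of these results. It rests on the inequality

$$\|P_Cz\|^2\le\|z\|^2+\|c\|^2\qquad(z\in H,\ c\in C).$$

The usual estimate $\|P_Cz-c\|\le\|z-c\|$ measures distances from a point that changes with the set. The inequality above measures them from the origin for every set, so it can be composed, and it gives $\|Tz\|^2\le\|z\|^2+K^2$. It follows at once that the fixed point of the contraction $T/(1+t)$ is an approximate fixed point of $T$ for small $t>0$. Comparing its orbit with that of $x$ yields the rate. The complete proof runs from Definition 2.1 to Theorem 2.5. The rest of the paper contains extensions, a comparison with the bounds of [11] and a lower bound.

The techniques themselves are familiar. Approximating a nonexpansive mapping by contractions is classical (see [8]) and plays the role of the regularization in [7]. The square completed in Lemma 2.3 is related to the rectangularity of cocoercive operators (see [7] and [14, Proposition 2.1]). Bounding the increase of a squared norm by a constant per step is also the device of Novikoff's perceptron argument [12]. Lemma 2.2 combines the standard estimate for compositions of averaged mappings [3, Proposition 4.46] with the usual telescoping along two orbits; see [13] for related bounds on iterations without fixed points. Our contribution is the observation that the growth inequality can replace all of the monotone operator theory, together with the resulting rate and its optimality for firmly nonexpansive mappings.

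**Notations:** $H$ is a real Hilbert space, $I$ is its identity mapping, $N\ge1$, and $n$ ranges over $\{0,1,2,\ldots\}$. For $p=(p_1,\ldots,p_N)\in H^N$ we put $\|p\|^2:=\sum_i\|p_i\|^2$. An $\varepsilon$-fixed point of a mapping $S$ is a point $y$ with $\|y-Sy\|\le\varepsilon$.

## 2 Main results

**Definition 2.1.** *A mapping $S:H\to H$ is firmly nonexpansive if, for all $u,v\in H$,*

$$\|(I-S)u-(I-S)v\|^2\le\|u-v\|^2-\|Su-Sv\|^2.\tag{1}$$

Such a mapping is nonexpansive. Expanding the squares shows that (1) is equivalent to

$$\langle(I-S)u-(I-S)v,\,Su-Sv\rangle\ge0.\tag{2}$$

The projection $P_C$ onto a nonempty closed convex set $C$ fixes every point of $C$. It satisfies (2), as one sees by adding $\langle u-P_Cu,P_Cu-P_Cv\rangle\ge0$ to the same inequality with $u$ and $v$ exchanged.

From now on $T_1,\ldots,T_N:H\to H$ are firmly nonexpansive and $T:=T_N\circ\ldots\circ T_1$. We first reduce the problem to finding an approximate fixed point of $T$ of controlled norm.

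**Lemma 2.2.** *For all $x,y\in H$ and all $n$,*

$$\|T^{n+1}x-T^nx\|\le\|y-Ty\|+\sqrt{\frac{N}{n+1}}\,\|x-y\|.$$

**Proof:** For $u,v\in H$ put $w_0:=u-v$ and $w_i:=T_i\cdots T_1u-T_i\cdots T_1v$. By (1), $\|w_{i-1}-w_i\|^2\le\|w_{i-1}\|^2-\|w_i\|^2$. The Cauchy–Schwarz inequality therefore gives

$$\|(I-T)u-(I-T)v\|^2=\Big\|\sum_{i=1}^N(w_{i-1}-w_i)\Big\|^2\le N\big(\|u-v\|^2-\|Tu-Tv\|^2\big).$$

Sum this over $(u,v)=(T^jx,T^jy)$ for $j=0,\ldots,n$. The right-hand side telescopes, so some $j\le n$ satisfies

$$\|(I-T)T^jx-(I-T)T^jy\|^2\le\frac{N}{n+1}\|x-y\|^2.$$

As $T$ is nonexpansive, $\|(I-T)T^nx\|\le\|(I-T)T^jx\|$ and $\|(I-T)T^jy\|\le\|y-Ty\|$. The triangle inequality finishes the proof. □

**Lemma 2.3.** *If $S$ is firmly nonexpansive and $Sp=p$, then $\|Sz\|^2\le\|z\|^2+\|p\|^2$ for all $z\in H$.*

**Proof:** Put $d:=z-Sz$. By (1) for the pair $z,p$,

$$\|d\|^2\le\|z-p\|^2-\|Sz-p\|^2=\|z\|^2-\|Sz\|^2-2\langle d,p\rangle.$$

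This rearranges to $\|Sz\|^2+\|d+p\|^2\le\|z\|^2+\|p\|^2$. □

**Theorem 2.4.** *Suppose that each $T_i$ has a fixed point $p_i$, and let $K>0$ satisfy $K\ge\|(p_1,\ldots,p_N)\|$. Then for every $\varepsilon>0$ there is $y\in H$ with*

$$\|y\|\le\frac{K^2}{2\varepsilon}\quad\text{and}\quad\|y-Ty\|\le\varepsilon.$$

**Proof:** Let $t:=2\varepsilon^2/K^2$. By Banach's contraction principle, $T/(1+t)$ has a fixed point $y$, that is, $Ty=(1+t)y$. Applying Lemma 2.3 to $T_1,\ldots,T_N$ in turn gives

$$(1+t)^2\|y\|^2=\|Ty\|^2\le\|y\|^2+K^2.$$

Hence $\|y\|\le K/\sqrt{2t}=K^2/(2\varepsilon)$ and $\|y-Ty\|=t\|y\|\le\varepsilon$. □

**Theorem 2.5.** *Under the assumptions of Theorem 2.4, let $x\in H$ and $b\ge\|x\|$. Then*

$$\forall\varepsilon>0\ \forall n\ge\Phi(\varepsilon,b,N,K)\quad\big(\|T^{n+1}x-T^nx\|<\varepsilon\big),$$

*where*

$$\Phi(\varepsilon,b,N,K):=\frac{4N}{\varepsilon^2}\Big(b+\frac{K^2}{\varepsilon}\Big)^2.$$

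*In particular, this holds for $T=P_{C_N}\circ\ldots\circ P_{C_1}$, where the $C_i\subseteq H$ are nonempty closed convex sets and the points $p_i\in C_i$ are arbitrary.*

**Proof:** Take $y$ from Theorem 2.4 with $\varepsilon/2$ in place of $\varepsilon$. Then $\|x-y\|\le b+K^2/\varepsilon$. Since $n+1>\Phi(\varepsilon,b,N,K)$, Lemma 2.2 gives

$$\|T^{n+1}x-T^nx\|\le\frac\varepsilon2+\sqrt{\frac N{n+1}}\Big(b+\frac{K^2}{\varepsilon}\Big)<\varepsilon.\qquad\square$$

This completes the proof of the main theorem. To treat mappings without fixed points, we add a constant vector to each $T_i$. Such a translation, by the minimal displacement vector, appears in [5, Proposition 2.1]. We translate by the displacement at a chosen point, which makes that point fixed.

**Theorem 2.6.** *Let $T_1,\ldots,T_N:H\to H$ be arbitrary firmly nonexpansive mappings. Let $p\in H^N$, let $K>0$ satisfy $K\ge\|p\|$, and put $\delta:=\sum_i\|p_i-T_ip_i\|$. Then for every $\varepsilon>0$:*

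1. *$T$ has a $(\delta+\varepsilon)$-fixed point of norm at most $K^2/(2\varepsilon)$;*
2. *$\|T^{n+1}x-T^nx\|<\delta+\varepsilon$ whenever $\|x\|\le b$ and $n\ge\Phi(\varepsilon,b,N,K)$.*

**Proof:** The mapping $S_iz:=T_iz+p_i-T_ip_i$ satisfies (1) and fixes $p_i$. Moreover, $\|S_iu-T_iv\|\le\|u-v\|+\|p_i-T_ip_i\|$ for all $u,v$. By induction, $S:=S_N\circ\ldots\circ S_1$ satisfies $\|Sz-Tz\|\le\delta$ for all $z$. The first claim now follows from Theorem 2.4 applied to $S$. The second follows from the first, used with $\varepsilon/2$, and Lemma 2.2, as in the proof of Theorem 2.5. □

**Corollary 2.7.** *Let $K:(0,\infty)\to(0,\infty)$. Suppose that for every $\eta>0$ the product mapping $(T_1,\ldots,T_N)$ on $H^N$ has an $\eta$-fixed point of norm at most $K(\eta)$. Let $\varepsilon>0$ and $0<\eta\le\varepsilon/(2\sqrt N)$. Then $T$ has an $\varepsilon$-fixed point of norm at most $K(\eta)^2/\varepsilon$, and for $\|x\|\le b$,*

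$$\forall n\ge\Phi(\varepsilon/2,b,N,K(\eta))\quad\big(\|T^{n+1}x-T^nx\|<\varepsilon\big).$$

**Proof:** For an $\eta$-fixed point $p$ of the product mapping, the Cauchy–Schwarz inequality gives $\delta\le\sqrt N\eta\le\varepsilon/2$. Apply Theorem 2.6 with $\varepsilon/2$. □

**Remark 2.8.** We compare these bounds with those of [11], where $\varepsilon\in(0,1)$.

1. Corollary 2.14 and Theorem 2.16 of [11] assume $K\ge1$ and use a further bound $D\ge\|x-Tx\|$. Written out, their rate is

   $$\psi=\Big\lceil\frac A\varepsilon-1\Big\rceil\Big\lceil\frac{36N^2D^2A^2}{\varepsilon^4}\Big\rceil,$$

   where $A:=18b+12\alpha_K(\varepsilon/6)$ and $\alpha_K(\varepsilon):=4N^2K^2(1+N^3(N-1)^2)/\varepsilon$. If $D<\varepsilon$, every step of the iteration is already shorter than $\varepsilon$. Otherwise, since $A\ge b+2K^2/\varepsilon$,

   $$\psi\ge36N^2A^2/\varepsilon^2\ge\Phi(\varepsilon/2,b,N,K)\ge\Phi(\varepsilon,b,N,K).$$

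   So Theorem 2.5 implies both results with their original constants.

2. Theorem 2.11 of [11] provides, for projections, an $\varepsilon$-fixed point in $C_N$ of norm at most $\alpha_K(\varepsilon)$. If $y$ is as in Theorem 2.4, then $Ty$ is such a point, because $\|Ty\|\le K^2/(2\varepsilon)+\varepsilon\le\alpha_K(\varepsilon)$.

3. Theorem 2.19 and Corollary 2.20 of [11] concern the setting of Corollary 2.7. In the preprint version, their function $\alpha_K(\varepsilon)$ is printed with $K(\varepsilon/4)$. This should read $K(\varepsilon/(4N^2))$, since the proof uses the preceding lemma at accuracy $\varepsilon/N^2$. With this reading $\alpha_K(\varepsilon)\ge16(K(\varepsilon/(4N^2))+2)^2/\varepsilon$. The two results then follow from Corollary 2.7, with $\eta=\varepsilon/(4N^2)$ and $\eta=\varepsilon/(24N^2)$ respectively, and the computation in part 1.

   Some such correction is necessary. For $N>16$, choose $\varepsilon/N<a<\varepsilon/(4\sqrt N)$ and $L\ge a$, and let $T_iz:=\min\{z+a,L\}$ on $\mathbb R$. Then $0$ is an $\varepsilon/4$-fixed point of the product mapping. However, all $\varepsilon$-fixed points of $T$ lie within $\varepsilon$ of $L$, which may be arbitrarily large.

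**Remark 2.9.**

1. The proof also covers the averaged mappings treated in [14]. If $T_i$ is $\beta_i$-averaged with $\beta_i\in(0,1)$, then (1) holds with the factor $\kappa_i:=\beta_i/(1-\beta_i)$ on the right [3, Proposition 4.35]. Put $\kappa:=\sum_i\kappa_i$. The inequality $\|\sum_id_i\|^2\le\kappa\sum_i\|d_i\|^2/\kappa_i$ gives Lemma 2.2 with $\kappa$ in place of $N$. The computation in Lemma 2.3 becomes

   $$\|T_iz\|^2+\kappa_i^{-1}\|d+\kappa_ip_i\|^2\le\|z\|^2+\kappa_i\|p_i\|^2.$$

   Thus Theorems 2.4–2.6 hold for $K^2\ge\sum_i\kappa_i\|p_i\|^2$, with the rate $\Phi(\varepsilon,b,\kappa,K)$.

2. In the setting of Theorem 2.6, put $\rho:=(\sum_i\|p_i-x\|^2)^{1/2}$ and move the origin to $x$. The first part of that theorem and Lemma 2.2 bound $\|T^{n+1}x-T^nx\|$ by $\delta+\varepsilon+\sqrt{N/(n+1)}\,\rho^2/(2\varepsilon)$ for every $\varepsilon>0$. Taking the infimum over $\varepsilon$, we obtain

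   $$\|T^{n+1}x-T^nx\|\le\delta+\sqrt2\,\rho\Big(\frac N{n+1}\Big)^{1/4}.\tag{3}$$

Finally, we show that (3) with $\delta=0$ is sharp up to an absolute constant when $n+1\ge N\ge2$. Only here do we use Kirszbraun's theorem [10]: a nonexpansive mapping from a subset of $\mathbb R^k$ into $\mathbb R^k$ has a nonexpansive extension to $\mathbb R^k$. Since (2) says exactly that $2S-I$ is nonexpansive, the same extension property holds for firmly nonexpansive mappings.

**Proposition 2.10.** *For all $n,N$ with $n+1\ge N\ge2$ there are firmly nonexpansive mappings $T_1,\ldots,T_N$ on $\mathbb R^3$ with fixed points $p_1,\ldots,p_N$, and a point $x$, such that $\rho=2\sqrt{\lfloor N/2\rfloor}$ and*

$$\|T^{n+1}x-T^nx\|\ge\frac\rho9\Big(\frac N{n+1}\Big)^{1/4}.$$

**Proof:** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and put

$$m:=\lfloor N/2\rfloor,\qquad r:=(m(n+1))^{1/4},\qquad\theta:=r^{-2},\qquad\lambda:=(1+\mathrm i\theta)^{-1}.$$

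Let $x:=(r,0)$ and $q:=(r,2)$. Define $U(z,0):=(\lambda z,1)$ for $|z|\le r$, and $Uq:=q$. Since $1-\lambda=\mathrm i\theta\lambda$, the inner product in (2) vanishes for any two points of the disc. For the pair $(z,0),q$ it equals

$$\langle(\mathrm i\theta\lambda z,-1),(\lambda z-r,-1)\rangle=1-r\operatorname{Re}(\mathrm i\theta\lambda z)\ge1-\theta r^2=0.$$

So $U$ extends to a firmly nonexpansive mapping on $\mathbb R^3$.

Let $P$ be the projection onto $\mathbb C\times\{0\}$. Take $T_1,\ldots,T_{2m}$ to be $U,P,\ldots,U,P$, and $T_N:=I$ if $N$ is odd. Choose the fixed point $q$ for $U$ and the fixed point $x$ for $P$ and $I$. Then $\rho=2\sqrt m$ and $T^kx=(\lambda^{mk}r,0)$ for all $k$, so

$$\|T^{n+1}x-T^nx\|=r\,|\lambda|^{m(n+1)}\,|(1+\mathrm i\theta)^m-1|.$$

Here $|\lambda|^{m(n+1)}=(1+r^{-4})^{-r^4/2}\ge e^{-1/2}$. Also $m\theta\le1$, so taking the imaginary part and using the concavity of $\sin$ and $\arctan$ gives

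$$|(1+\mathrm i\theta)^m-1|\ge\sin(m\arctan\theta)\ge\frac2\pi\cdot m\cdot\frac{\pi\theta}4=\frac{m\theta}2.$$

Therefore

$$\|T^{n+1}x-T^nx\|\ge\frac{m}{2\sqrt e\,r}=\frac{\rho}{4\sqrt e}\Big(\frac m{n+1}\Big)^{1/4}.$$

The claim follows from $m\ge N/3$ and $4\sqrt e\cdot3^{1/4}<9$. □

In these examples $\rho$ does not depend on $n$. Hence, for each $N\ge2$, the order $\varepsilon^{-4}$ in Theorem 2.5 cannot be improved uniformly over firmly nonexpansive mappings with fixed points. The mapping $U$ is not a projection, and we do not claim that this order is optimal for projections.
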